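# The Error of Reduction Constraint Relaxations over Polytopes Is Governed by the Number of Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the minimization of a polynomial of fixed degree $q\ge2$ over a polytope $\{x\ge 0 \mid Ax=b\}$ with $m$ equations. Multiplying the equations by all monomials of degree less than $k$, where $k\ge q$, and linearizing yields a linear relaxation. We prove that its error, relative to the range of the objective, has a bound independent of the number of variables and of the entries of $A$ and $b$. For $k\le m$ the worst-case error has order exactly $(m/k)^{q-1}$. For $k\ge m$ it lies between constant multiples of $m/k$ and $\min\{\sqrt{m/k},\,(m/k)\log^2(2m)\}$. All constants depend on $q$ only.

**Keywords:** reduction constraint, RLT, Handelman hierarchy, polynomial programming, error bound, de Finetti theorem.

## 1 Introduction

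We study nonconvex programs in standard form,

$$\left.\begin{array}{rrcl}\min_x & f(x) & & \\ & Ax&=&b\\ & x&\ge&0,\end{array}\right\}\tag{1}$$

where $f$ is a polynomial of degree at most $q$ and $A$ is an $m\times n$ matrix of rank $m$, with columns $a_1,\dots,a_n$. The feasible region $P$ is assumed nonempty and bounded. Any further inequality, including an upper bound on a variable, is written with a slack variable and counts towards $m$.

Liberti [Lib02] multiplied $Ax=b$ by the problem variables and called the linearized products *reduction constraints*. He showed that they can replace some of the bilinear terms of a problem, and asked what could be gained from inequalities and from multipliers of higher degree. Exact reformulations of this kind were developed in [LP06, SDL12]. Their purpose, however, is to improve lower bounds. We therefore ask how much is lost when *all* nonlinear terms are replaced by reduction constraints.

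For $k\ge q$, introduce a variable $\mathcal L(x^\beta)$ for each monomial of degree at most $k$, and extend $\mathcal L$ linearly. The *relaxation of degree $k$* is the linear program

$$\left.\begin{array}{rrcll} f_k=\min_{\mathcal L} & \mathcal L(f) & & &\\ & \mathcal L(1)&=&1&\\ & \mathcal L\big(x^\beta(Ax-b)\big)&=&0 & \forall\,|\beta|\le k-1\\ & \mathcal L(x^\beta)&\ge&0 & \forall\,|\beta|\le k.\end{array}\right\}\tag{2}$$

The case $k=2$ uses the reduction constraints of [Lib02]. Let $f_{\min},f_{\max}$ be the extreme values of $f$ on $P$, and put $\Delta=f_{\max}-f_{\min}$. Define

$$\varepsilon_q(m,k)=\sup\frac{f_{\min}-f_k}{\Delta},$$

where the supremum is over all $n,A,b,f$ as above with $\Delta>0$. It is not evident that this quantity is finite, since $n$ is unrestricted and $A$ may be arbitrarily ill-conditioned.

**1.1 Theorem**
*For each $q\ge2$ there are constants $c_q,C_q>0$ such that, for all $m\ge1$ and $k\ge q$,*

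$$c_q\Big(\frac mk\Big)^{q-1}\le\varepsilon_q(m,k)\le C_q\Big(\frac mk\Big)^{q-1}\qquad\text{if }k\le m,$$

$$c_q\,\frac mk\le\varepsilon_q(m,k)\le C_q\min\Big\{\sqrt{\frac mk},\ \frac{m\log^2(2m)}{k}\Big\}\qquad\text{if }k\ge m.$$

Thus, for fixed $q$ and any fixed tolerance, degree $\Theta(m)$ is sufficient and, in the worst case, necessary. For fixed $q$ and $m$ the worst-case error has order exactly $1/k$.

Problem (2) is the RLT relaxation [ST92] of (1), and its dual searches for a Handelman representation [Han88]. Bounds of order $1/k$ independent of $n$ are known for the simplex, that is, for $m=1$ [BdK02, dKLP06]. The hypercube is treated in [dKL10]. The closest earlier result is the de Finetti theorem of Christandl and Toner [CT09], which extends [DF80] and gives order $m/k$ for a product of $m$ simplices. Its proof relies on the equations involving disjoint sets of variables.

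For general feasible sets, the bounds of [PR01, HVZ26] contain constants that depend on the set and its description. For general convex bodies, convergence of the analogous hierarchy is proved in [AMP22], and [ZKSP26] obtains the rate $k^{-1/2}$ for separately affine objectives, with a constant depending on the bodies. We know of no earlier bound for (2) that is uniform in $n$ and $A$, even for $m=2$.

Sections 3 and 4 prove the upper bounds, and section 5 proves the lower bounds. Section 6 gives consequences for inequality systems and exchangeable sequences.

Throughout, $C$ denotes a constant that depends only on $q$ and may change from line to line. We use the following standard facts.

1. If $M\succ0$ and $\sigma=\alpha^TM^{-1}\alpha$, then $\det(M+\alpha\alpha^T)=(1+\sigma)\det M$ and
$$M^{-1}-(M+\alpha\alpha^T)^{-1}=\frac{M^{-1}\alpha\alpha^TM^{-1}}{1+\sigma}.$$
2. (Freedman [Fre75].) Let $\xi$ be a sum of martingale differences of modulus at most $B$, and let $W$ be the sum of their conditional variances. For $a,V>0$,
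$$\Pr(|\xi|\ge a,\ W\le V)\le2\exp\Big(-\frac{a^2}{2(V+Ba)}\Big).$$

## 2 Problem Reformulation

For the upper bounds, fix a feasible point $\mathcal L$ of (2) and put $g=f-f_{\min}$. We must bound $\mathcal L(g)$ from below.

We may assume that $P$ contains a strictly positive point. Indeed, if $x_i$ vanishes on $P$, LP duality gives $u$ with $A^Tu\ge e_i$ and $b^Tu=0$. Then
$$0\le\mathcal L(x_ix^\beta)\le\mathcal L\big(x^\beta u^T(Ax-b)\big)=0\qquad(|\beta|<k),$$
so $x_i$ can be deleted. Rows that become dependent are dropped, and $m$ is restored by adding new variables fixed at $1$.

**2.1 Lemma**
*(a) If $\deg h\le k$, then $\mathcal L(h)$ depends only on the values of $h$ on $P$.*

*(b) If $h$ has nonnegative coefficients and $\deg h<k$, then $\mathcal L(hx)=\mathcal L(h)\,x_h$ for some $x_h\in P$.*

*Proof.* The affine hull of $P$ is $\{x\mid Ax=b\}$. Take the entries of $Ax-b$ as part of an affine coordinate system. A polynomial of degree at most $k$ that vanishes on $P$ is then a combination of these entries with multipliers of degree less than $k$. This proves (a).

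The vector $z=\mathcal L(hx)$ satisfies $z\ge0$ and $Az=\mathcal L(h)b$. If $\mathcal L(h)>0$, divide by it. Otherwise $z=0$ because $P$ is bounded, and any $x_h\in P$ will do. □

Define the compact convex set
$$\Lambda=\{A^Tu\mid A^Tu\ge0,\ b^Tu=1\}.$$
Each $\lambda\in\Lambda$ satisfies $\lambda^Tx=1$ on $P$. By LP duality,

$$\nu\ge0,\quad \nu^Tx\le1\ \text{on }P\quad\Longrightarrow\quad\nu\le\lambda\ \text{ for some }\lambda\in\Lambda.\tag{3}$$

Writing $|z|$ for the vector of absolute values, duality also shows that the two expressions

$$\|z\|=\max_{\lambda\in\Lambda}\lambda^T|z|=\min\{\tau\ge0\mid |z|\le\tau x\text{ for some }x\in P\}\tag{4}$$

agree. They define a norm that is monotone in $|z|$ and equals $1$ on $P$. Euclidean and spectral norms are written $\|\cdot\|_2$.

Let $\mathcal V=\{z\mid Az\in\mathbb Rb\}$. Its nonnegative elements are the nonnegative multiples of points of $P$. Homogenizing $g$ with any $\lambda^Tx$, $\lambda\in\Lambda$, gives a symmetric $q$-linear form $G$ with $G(x,\dots,x)=g(x)$ on $P$. In particular, $G(z,\dots,z)\ge0$ for every nonnegative $z\in\mathcal V$.

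**2.2 Lemma**
*For $z_1,\dots,z_q\in\mathcal V$ we have $|G(z_1,\dots,z_q)|\le C\Delta\prod_l\|z_l\|$.*

*Proof.* For points of $P$, use $0\le g\le\Delta$ in the polarization formula
$$G(z_1,\dots,z_q)=\frac1{q!}\sum_{\emptyset\ne I\subseteq\{1,\dots,q\}}(-1)^{q-|I|}|I|^q\,g\Big(\frac1{|I|}\sum_{l\in I}z_l\Big).$$
For general $z\in\mathcal V$, choose $x\in P$ with $|z|\le\|z\|x$. Then $z$ is the difference of the vectors $\frac12(\|z\|x\pm z)$. These are nonnegative multiples of points of $P$, with multipliers adding up to $\|z\|$. Multilinearity finishes the proof. □

## 3 Reduction Constraints of Low Degree

On a simplex, the Bernstein polynomials form a partition of unity that reproduces $x$. We construct a partition of unity on any $P$ that reproduces $x$ up to a contraction depending only on $m$ and the degree. The use of the dual cone is related to Warren's barycentric coordinates [War96]. A similar contraction appears for quantum states in [NOP09].

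**3.1 Lemma**
*There is $c\in P$ with the following property. For each $N\ge1$ there are positive multiples $B_\beta(x)$ of the monomials $x^\beta$, $|\beta|=N$, and points $y_\beta\in P$, such that for all $x\in P$*

$$\sum_\beta B_\beta(x)=1,\qquad\sum_\beta B_\beta(x)\,y_\beta=\frac{Nx+(m-1)c}{N+m-1}.\tag{5}$$

*Proof.* Let $K=\{u\in\mathbb R^m\mid A^Tu\ge0\}$. This cone has dimension $m$ because $P$ is bounded. We have $b^Tu>0$ on $K\setminus\{0\}$ because $P$ has a positive point and $A$ has rank $m$. For $\beta\in\mathbb N^n$ put
$$\varphi_\beta(u)=e^{-b^Tu}\prod_i\frac{(a_i^Tu)^{\beta_i}}{\beta_i!},\qquad Z_\beta=\int_K\varphi_\beta(u)\,du>0,$$
and set both to zero if $\beta$ has a negative entry.

For each facet of $K$ choose one index $i$ such that $a_i^Tu=0$ on that facet, and let $\varsigma_i$ be its surface measure divided by $\|a_i\|_2$. For the remaining indices put $\varsigma_i=0$. We have $\nabla\varphi_\beta=-b\,\varphi_\beta+\sum_ia_i\varphi_{\beta-e_i}$, so the divergence theorem gives
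$$b\,Z_\beta=\sum_ia_i\Big(Z_{\beta-e_i}+\int\varphi_\beta\,d\varsigma_i\Big).$$
Hence the vector $y_\beta$ with entries $\big(Z_{\beta-e_i}+\int\varphi_\beta\,d\varsigma_i\big)/Z_\beta$ lies in $P$. Put $c=y_0$.

For $x\in P$ the multinomial theorem gives
$$\sum_{|\beta|=N}\varphi_\beta(u)x^\beta=e^{-b^Tu}\frac{(b^Tu)^N}{N!}.$$
By homogeneity, the integral of this function over a $d$-dimensional face of $K$ is $\binom{N+d-1}{N}$ times the integral of $e^{-b^Tu}$. Taking $d=m$ and $d=m-1$, we obtain
$$\sum_{|\beta|=N}Z_\beta x^\beta=\binom{N+m-1}{N}Z_0,$$
$$\sum_{|\beta|=N}Z_\beta x^\beta y_\beta=\binom{N+m-2}{N-1}Z_0\,x+\binom{N+m-2}{N}Z_0\,c.$$
Dividing both identities by $\binom{N+m-1}{N}Z_0$ gives (5). □

**3.2 Proposition**
*For $k\ge q$ we have $\varepsilon_q(m,k)\le C(1+m/k)^{q-1}$. For $q=2$,*
$$\varepsilon_2(m,k)\le1+\frac{3(m-1)}{k-1}.$$
*If also $k\ge m$, then $\varepsilon_q(m,k)\le C\sqrt{m/k}$.*

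*Proof.* Put $\gamma=(m-1)/N$ and $d_\beta=(1+\gamma)y_\beta-\gamma c$. Then $\sum_\beta B_\beta(x)d_\beta=x$ on $P$, and $\|d_\beta-y_\beta\|\le2\gamma$.

First take $N=\lfloor(k-1)/(q-1)\rfloor\ge k/(2q)$. On $P$,
$$g(x)=\sum_{\beta^1,\dots,\beta^{q-1}}B_{\beta^1}(x)\cdots B_{\beta^{q-1}}(x)\;G(d_{\beta^1},\dots,d_{\beta^{q-1}},x).$$
The right side has degree at most $k$. By lemma 2.1, $\mathcal L(g)$ is a convex combination of numbers $G(d_{\beta^1},\dots,d_{\beta^{q-1}},x')$ with $x'\in P$. Lemma 2.2 gives $\mathcal L(g)\ge-C\Delta(1+2\gamma)^{q-1}$.

When $q=2$, polarization shows that $-\Delta\le G\le2\Delta$ on $P\times P$. Hence $G(d_\beta,x')\ge-(1+3\gamma)\Delta$, which is the explicit bound.

For the last claim we may assume $k\ge q^2m$, since otherwise the first bound suffices. Take $r=\lfloor\sqrt{k/m}\rfloor\ge q$ and $N=\lfloor k/r\rfloor$, so that $\gamma\le\min\{1,2\sqrt{m/k}\}$. Draw $(\beta^1,\dots,\beta^r)$ with probability $\mathcal L(B_{\beta^1}\cdots B_{\beta^r})$. This law is exchangeable, and lemmas 2.1 and 2.2 give
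$$\mathcal L(g)=\mathbb E\,G(d_{\beta^1},\dots,d_{\beta^q})\ge\mathbb E\,G(y_{\beta^1},\dots,y_{\beta^q})-C\gamma\Delta.$$
Now expand the nonnegative quantity $g\big(\frac1r\sum_jy_{\beta^j}\big)$ by multilinearity. The proportion of index tuples with a repetition is at most $q^2/r$, and the proportion without one is at least $q!/q^q$. Therefore $\mathbb E\,G(y_{\beta^1},\dots,y_{\beta^q})\ge-C\Delta/r$. □

For disjoint bilinear programs, only the equations of one block of variables matter.

**3.3 Corollary**
*Let $P'$ be a second polytope in standard form, and let $\phi(x,x')$ be bilinear and nonnegative on $P\times P'$. For $k\ge2$, every feasible point $\mathcal L$ of the degree $k$ relaxation of $P\times P'$ satisfies*
$$\mathcal L(\phi)\le\Big(1+\frac{m-1}{k-1}\Big)\max_{P\times P'}\phi.$$

*Proof.* Take $N=k-1$ and apply $\mathcal L$ to $\sum_\beta B_\beta(x)\phi(y_\beta,x')$. By lemma 2.1, used on $P\times P'$, the result is at most $\max\phi$. By (5) it equals $\big(N\mathcal L(\phi)+(m-1)\phi(c,\mathcal L(x'))\big)/(N+m-1)$, and the second term is nonnegative. □

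For $k=2$ the factor is $m$. Example 1 in section 5 shows that this is best possible.

## 4 Reduction Constraints of High Degree

The square root in proposition 3.2 arises because each of the $r$ factors pays for its own contraction. We now build a single estimate of $x$ from $k$ samples. Put $m'=m\log^2(2m)$.

**4.1 Proposition**
*If $k\ge\max\{q,m\}$, then $\varepsilon_q(m,k)\le Cm'/k$.*

By proposition 3.2 we may assume $k\ge m'$.

Each sample will be a multiple of a unit vector, and we repair its violation of $Ax=b$ by slightly reweighting the earlier samples. This is a sequential form of calibration in survey sampling [DS92]. The choice of sampling weights follows the optimality conditions of experimental design [KW60], and the determinant estimates are of the kind used in [LW82].

### 4.1 Sampling from the Relaxation

Scale the variables so that $\max_Px_i=1$ for every $i$. Then multiply $Ax=b$ by the inverse of an $m\times m$ submatrix of largest absolute determinant. Neither operation changes the value of (2). Now $A$ contains an identity matrix, and $\|a_i\|_2^2\le m$ by Cramer's rule.

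Every $\lambda\in\Lambda$ has entries at most $1$, so $\|z\|\le\sum_i|z_i|$. A vertex of $P$ has at most $m$ nonzero entries, so $\sum_ix_i\le m$ on $P$. By (3) there is $\mu\in\Lambda$ with all $\mu_i\ge1/m$.

Consider a procedure with $k$ steps. At each step it selects $\lambda^1,\lambda^2,\lambda^3\in\Lambda$ as a function of the past. The outcome of the step is a pair $(j,i)$, to which we give the weight $\lambda^j_ix_i/3$. Let $\pi_h(x)$ be the product of the weights along a history $h$.

For each $x\in P$ these weights define a probability law, with expectation $\mathbb E_x$. By lemma 2.1 the numbers $\mathcal L(\pi_h)$ also define a probability law, with expectation $\mathbb E$. For any function $\psi$ of the history, $\mathbb E_x\psi$ is a polynomial in $x$ of degree at most $k$, and

$$\mathbb E\,\psi=\mathcal L(\mathbb E_x\psi).\tag{6}$$

Write $\mathbb E_t$ for the expectation $\mathbb E$ conditional on everything before step $t$. If the history so far is $h$, the next outcome has probability $\lambda^j_ix^t_i/3$, where $x^t=x_{\pi_h}\in P$ is the point given by lemma 2.1(b).

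### 4.2 Construction of the Estimates

Put
$$\delta=\frac1{600(q+2)\log(2m)}.$$
The procedure keeps a list of *items* $(v_s,\alpha_s)$, where $v_s\ge0$ and $Av_s$ is a nonnegative multiple of $\alpha_s\in\mathbb R^m$. The current list determines
$$M=\sum_s(Av_s)\alpha_s^T,\qquad\nu_i=(a_i^TM^{-1}a_i)^{1/2}.$$
Initially the list contains $(e_i/\sqrt\delta,\ \sqrt\delta\,a_i)$ for the $m$ identity columns, so $M=I$. Step $t$ is as follows.

1. While some $x^*\in P$ has $\nu^Tx^*>\sqrt\delta/3$, append the items
$$\Big(x_i^*e_i,\ \frac{a_i}{\max\{\nu_i/\sqrt\delta,\ 1/(6m)\}}\Big),\qquad i\le n,$$
and then update $M$ and $\nu$. Let $M_t$ be the matrix at the end of this loop.
2. Take $\lambda^1=\mu$, and use (3) to take $\lambda^2\ge3\nu/\sqrt\delta$. With $\lambda=\frac13(\lambda^1+\lambda^2+\lambda^3)$, choose $\lambda^3\in\Lambda$ to minimize $\sum_ix^t_i\nu_i^2/\lambda_i$.
3. Draw the outcome $(j,i)$. Put $v_t=e_i/\lambda_i$ and $\alpha_t=Av_t$, and append $(v_t,\alpha_t)$.

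Items appended in instruction 3 are called *sampled* and are indexed by their step. All others are called *auxiliary*, and $R$ denotes the sum of their vectors $v_s$. Write $s\prec t$ if item $s$ contributes to $M_t$, and define

$$D_t=v_t-\sum_{s\prec t}\alpha_s^TM_t^{-1}(\alpha_t-b)\;v_s.\tag{7}$$

The definition of $M_t$ gives $AD_t=b$. Under $\mathbb E_x$ the conditional mean of $v_t$ given the past is $x$, and so is that of $D_t$. Successive conditioning and (6) give

$$\mathbb E\,G(D_{t_1},\dots,D_{t_q})=\mathcal L(g)\qquad\text{for distinct }t_1,\dots,t_q.\tag{8}$$

For sampled items put $\sigma_t=\alpha_t^TM_t^{-1}\alpha_t>0$ and $\bar\sigma_t=\mathbb E_t\sigma_t$. For auxiliary items put $\sigma_s=\delta$. The matrix $M$ only increases, and $\lambda_i\ge\max\{\nu_i/\sqrt\delta,\,1/(3m)\}$. Hence

$$\sigma_t\le\delta,\qquad\|v_t\|\le3m,\qquad\|\alpha_t\|_2^2\le9m^3,\qquad\alpha_s^TM_t^{-1}\alpha_s\le\sigma_s\quad(s\prec t).\tag{9}$$

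**4.2 Lemma**
*The procedure terminates and has the following properties.*

*(a) $\|R\|\le Cm'$, and the norms $\|v_s\|$ of the auxiliary items add up to at most $Cm^3$.*

*(b) $\sum_t\sigma_t^2\le18m^4$.*

*(c) $\|\mathbb E_t(\sigma_tv_t)\|\le3\bar\sigma_t$.*

*(d) $\sum_t\sqrt t\;\mathbb E\sigma_t\le C\sqrt k\,m\log(2m)$.*

*Proof.* (a) Let $M'$ be the increase of $M$ in one pass of the loop. We have
$$\frac{\nu_i^2}{\max\{\nu_i/\sqrt\delta,\,1/(6m)\}}\ge\sqrt\delta\,\nu_i-\frac\delta{6m}.$$
Since $\sum_ix_i^*\le m$, it follows that $\operatorname{tr}(M^{-1}M')\ge\delta/6$. Also $\operatorname{tr}M'\le6m^3$.

Put $\tau=144m^3/\delta$ and consider
$$\log\det M-\log\det(M+\tau I)=-\log\det(I+\tau M^{-1}).$$
This quantity never decreases, and it lies in $[-m\log(1+\tau),0]$. Each pass raises it by at least $\log(1+\delta/6)-6m^3/\tau\ge\delta/24$. So the total number $J$ of passes is at most $Cm'$. The two quantities in (a) are at most $m/\sqrt\delta+J$ and $m/\sqrt\delta+mJ$ respectively.

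(b) By (9) and fact 1,
$$\sigma_t^2\le9m^3\,\alpha_t^TM_t^{-2}\alpha_t\le18m^3\operatorname{tr}\big(M_t^{-1}-(M_t+\alpha_t\alpha_t^T)^{-1}\big).$$
These traces add up to at most $\operatorname{tr}I=m$.

(c) The minimized function equals $\bar\sigma_t$, and $\mathbb E_t(\sigma_tv_t)$ has entries $x^t_i\nu_i^2/\lambda_i^2$. First-order optimality of $\lambda^3$ gives, for all $\lambda'\in\Lambda$,
$$\sum_i\lambda_i'\,\frac{x^t_i\nu_i^2}{\lambda_i^2}\le\sum_i(\lambda^3)_i\,\frac{x^t_i\nu_i^2}{\lambda_i^2}\le3\bar\sigma_t.$$
Here the denominators are the squares of the entries of the average $\lambda$.

(d) Fix $T\ge1$ and $t>T$, and let $H=I+\sum_{s\le T}\alpha_s\alpha_s^T$, the sum being over sampled items. Let $F$ be the set of steps whose outcome has $j=1$. For $s\in F$ with outcome $(1,i)$, put $\tilde a_s=a_i/\mu_i$, so that $\|\tilde a_s\|_2^2\le m^3$.

Under every $\mathbb E_x$ the labels $j$ are independent and uniform. Given the labels, the vectors $\tilde a_s$, $s\in F$, are independent and identically distributed. By (6), the labels have the same law under $\mathbb E$, and given the labels the $\tilde a_s$ are exchangeable.

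Put $\tilde H=m^3I+\sum_{s\in F,\,s\le T}\tilde a_s\tilde a_s^T$. Since $\mu_i/\lambda_i\ge1/m$, we have $\tilde H\preceq m^3H$. Since $\lambda\ge\mu/3$,
$$\mathbb E\,\alpha_t^TH^{-1}\alpha_t\le3m^3\,\mathbb E\big[\tilde a_t^T\tilde H^{-1}\tilde a_t\mid t\in F\big]\le6m^3\,\mathbb E\big[\tilde a_t^T(\tilde H+\tilde a_t\tilde a_t^T)^{-1}\tilde a_t\mid t\in F\big].$$
The second inequality uses $\tilde a_t^T\tilde H^{-1}\tilde a_t\le1$ and fact 1.

The numbers $\tilde a_s^T(\tilde H+\tilde a_t\tilde a_t^T)^{-1}\tilde a_s$, for $s\in(F\cap[1,T])\cup\{t\}$, add up to at most $m$. By exchangeability the last expectation is therefore at most $m\,\mathbb E(1+|F\cap[1,T]|)^{-1}\le3m/T$. Thus
$$\mathbb E\,\alpha_t^TH^{-1}\alpha_t\le18m^4/T.$$

Let the following sums run over $T<t\le\min\{2T,k\}$. We have $M_t\succeq H+\sum_{T<s<t}\alpha_s\alpha_s^T$ and $\sigma_t\le1$. Fact 1 and the inequality $\min\{1,y\}\le2\log(1+y)$ give
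$$\sum\sigma_t\le2\log\frac{\det(H+\sum\alpha_t\alpha_t^T)}{\det H}\le2m\log\Big(1+\frac1m\sum\alpha_t^TH^{-1}\alpha_t\Big).$$
By Jensen's inequality the expectation is at most $2m\log(1+18m^3)$. Summing over $T=1,2,4,\dots$ with weights $\sqrt{2T}$, and adding $\sigma_1\le1$, proves (d). □

### 4.3 Size of the Corrections

Put
$$\rho_t=\frac{\sigma_t+\bar\sigma_t}{2\delta}\in(0,1],\qquad\Gamma=\Big\|\sum_t\sqrt{\rho_t}\,v_t\Big\|.$$

We shall use random coefficients $\theta_t$, generated just after the outcome of step $t$. They may involve extra randomness that does not influence the procedure. Call the sequence $\theta$ *admissible* if $\rho_t\theta_t^2\le1$ and the conditional mean of $\theta_t^2$, given the past and the outcome of step $t$, is at most $1$.

For $s\prec t$ let $Y_{st}=\alpha_s^TM_t^{-1}\alpha_t$. For admissible $\theta$ we consider two kinds of martingale sums:

$$\xi_s=\sum_{t\succ s}\big(\theta_tY_{st}-\mathbb E_t(\theta_tY_{st})\big),\tag{10}$$

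$$\xi_s=\sum_{t\succ s}\theta_t\big(Y_{st}-\mathbb E_tY_{st}\big).\tag{11}$$

We use (11) only when $\theta\equiv1$, or when each $\theta_t$ is symmetric given the past and the outcome of step $t$.

**4.3 Lemma**
*In either case there is a random variable $X\ge0$ with $\mathbb EX^p\le Ck^{p-1}$ for $p=2,\dots,q$, such that*
$$\Big\|\sum_s|\xi_s|v_s\Big\|\le\tfrac12\big(\Gamma+\|R\|\big)+X.$$
*Moreover, $X_0=\sum_{s:\,|\xi_s|>1}|\xi_s|\,\|v_s\|$ satisfies $X_0\le X$ and $\mathbb EX_0\le C$.*

*Proof.* Fix an item $s$ and condition on everything up to its creation. By fact 1,
$$Y_{st}^2\le2\alpha_s^T\big(M_t^{-1}-(M_t+\alpha_t\alpha_t^T)^{-1}\big)\alpha_s,$$
and hence $\sum_tY_{st}^2\le2\sigma_s$. Also $|Y_{st}|\le\sqrt{\sigma_s\sigma_t}$ by (9).

The variables $U_t=Y_{st}^2/(\delta\sigma_s)$ thus lie in $[0,1]$, so $\mathbb E_te^{-U_t}\le e^{-\mathbb E_tU_t/2}$. It follows that $\exp\sum_t(\frac12\mathbb E_tU_t-U_t)$ has mean at most $1$. For $y\ge\frac12$, Markov's inequality gives
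$$\sum_t\mathbb E_tY_{st}^2\le(4+2y)\sigma_s\le10y\sigma_s,$$
except with probability $e^{-y/\delta}$.

By admissibility, the terms of (10) and (11) have modulus at most $2\sqrt{2\delta\sigma_s}$ and conditional variance at most $\mathbb E_tY_{st}^2$. Put $r_s=\sqrt{\sigma_s/(2\delta)}$. Freedman's inequality gives
$$\Pr(|\xi_s|>yr_s)\le3e^{-y/(50\delta)}\qquad(y\ge\tfrac12).$$
Let $\zeta_s=|\xi_s|/r_s$ if this ratio exceeds $\frac12$, and $\zeta_s=0$ otherwise. Under the same conditioning, integration of the tail yields

$$\mathbb E\zeta_s^p\le Ce^{-1/(200\delta)}=C(2m)^{-3(q+2)}\qquad(1\le p\le q+2).\tag{12}$$

Define $X=\sum_sr_s\zeta_s\|v_s\|$. The asserted norm inequality holds because $r_t\le\sqrt{\rho_t}$ for sampled items and $r_s\le1$ for auxiliary ones. Clearly $X_0\le X$.

Lemma 4.2(a,b) and Hölder's inequality give the deterministic bound $\sum_sr_s\|v_s\|\le Cm^3k^{3/4}$. We also have
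$$X^p\le\Big(\sum_sr_s\|v_s\|\Big)^{p-1}\sum_sr_s\|v_s\|\,\zeta_s^p.$$
By (12), $\mathbb EX^p\le Ck^{3p/4}\le Ck^{p-1}$ for $4\le p\le q+2$.

For $p=2$, the same argument shows that the auxiliary part of $X$ has second moment at most $C$. By the Cauchy–Schwarz inequality, the square of the sampled part is at most $18m^2\sqrt k\sum_t\sqrt t\,r_t^2\zeta_t^2$. Its mean is at most $Ck$ by (12) and lemma 4.2(d). The case $p=3$ follows from $(\mathbb EX^3)^2\le\mathbb EX^2\,\mathbb EX^4$.

Finally, $X_0\le\sum_sr_s^4\zeta_s^4\|v_s\|$, and $\sum_sr_s^4\|v_s\|\le Cm^6$ by lemma 4.2(a,b). So (12) gives $\mathbb EX_0\le C$. □

### 4.4 Proof of Proposition 4.1

Put $\Gamma_0=\sum_t\sqrt{2\bar\sigma_t/\delta}$. For $\lambda'\in\Lambda$ we have $\mathbb E_t(\lambda'^Tv_t)=1$. The Cauchy–Schwarz inequality and lemma 4.2(c) therefore give

$$\|\mathbb E_t(\sqrt{\rho_t}\,v_t)\|\le\|\mathbb E_t(\rho_tv_t)\|^{1/2}\le\sqrt{2\bar\sigma_t/\delta}.\tag{13}$$

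We have $\Gamma_0\le\sqrt2\,k$, and by lemma 4.2(d),
$$\mathbb E\Gamma_0^2\le\frac{4\sqrt k}{\delta}\sum_t\sqrt t\;\mathbb E\sigma_t\le Ckm'.$$

Below, lemma 4.3 is applied a number of times that depends only on $q$. Let $\Omega$ be the sum of $\Gamma_0$, $\|R\|$ and all the resulting variables $X$. Since $k\ge m'$,

$$\mathbb E\,\Omega^p\le Ck^{p-1}m'\qquad(p=2,\dots,q).\tag{14}$$

*Sums of samples.* Let $\theta\ge0$ be admissible, and take $\xi_s$ from (10). The vector
$$\sum_t\big(\theta_tv_t-\mathbb E_t(\theta_tv_t)\big)-\sum_s\xi_sv_s$$
lies in the kernel of $A$, so every $\lambda'\in\Lambda$ annihilates it. By (4) and lemma 4.3,

$$\Big\|\sum_t\theta_tv_t\Big\|\le\sum_t\|\mathbb E_t(\theta_tv_t)\|+\tfrac12\big(\Gamma+\|R\|\big)+X.\tag{15}$$

Taking $\theta_t=\sqrt{\rho_t}$ and using (13) gives $\Gamma\le2\Omega$. Taking $\theta\equiv1$ then gives $\|\sum_tv_t\|\le k+C\Omega$.

Let $\eta_t$ take each of the values $\pm\rho_t^{-1/2}$ with probability $\rho_t/2$, and the value $0$ otherwise, independently given the history. Then $\eta_t$ has conditional variance $1$, and $|\eta_t|$ has conditional mean $\sqrt{\rho_t}$. So (13) and (15) give $\|\sum_t|\eta_t|v_t\|\le C\Omega$.

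*Sums of estimates.* Put $S(\theta)=\sum_t\theta_tD_t\in\mathcal V$. Since $\mathbb E_t\alpha_t=b$, formula (7) gives $S(\theta)=\sum_t\theta_tv_t-\sum_s\xi_sv_s$, with $\xi_s$ from (11). Hence

$$\|S(\eta)\|\le C\Omega,\qquad\|S(\theta)\|\le k+C\Omega,\tag{16}$$

where the second bound holds for $\theta\equiv1$ and for sequences of independent uniform signs.

*The full sum.* Let $S=\sum_tD_t$, so that $S+R=\sum_s(1-\xi_s)v_s$. By (4) there is a nonnegative $z\in\mathcal V$ with $S+z\ge0$ and $\|z\|\le\|R\|+X_0$. In particular, $\|z\|\le\Omega$ and $\mathbb E\|z\|\le Cm'$. Since $G(S+z,\dots,S+z)\ge0$, lemma 2.2 and (14) give

$$\mathbb E\,G(S,\dots,S)\ge-C\Delta\,\mathbb E\big[\|z\|(k+\Omega)^{q-1}\big]\ge-C\Delta\,k^{q-1}m'.\tag{17}$$

*Repeated indices.* For a partition $\Pi$ of $\{1,\dots,q\}$, let $G_\Pi$ be the sum of $G(D_{t_1},\dots,D_{t_q})$ over the tuples that are constant on each block of $\Pi$. Suppose that some block has at least two elements. Assign a sequence $\theta^l$ to each position $l$ as follows.

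- A singleton block receives the constant sequence $1$.
- For a block of size $j\ge2$, take a fresh copy of $\eta$ and fresh sign sequences $\epsilon^3,\dots,\epsilon^j$. Assign to its positions the sequences $\eta\epsilon^3\cdots\epsilon^j,\ \eta,\ \epsilon^3,\dots,\epsilon^j$, with products taken termwise.

Given the history, the mean of $\prod_l\theta^l_{t_l}$ is $1$ if the tuple is constant on blocks, and $0$ otherwise. Thus $G_\Pi$ is the conditional mean of $G(S(\theta^1),\dots,S(\theta^q))$. At least two of these sequences have the law of $\eta$. By lemma 2.2, (14) and (16),

$$\mathbb E|G_\Pi|\le C\Delta\,\mathbb E\big[\Omega^2(k+\Omega)^{q-2}\big]\le C\Delta\,k^{q-1}m'.\tag{18}$$

By inclusion–exclusion, the sum over tuples of distinct indices equals $G(S,\dots,S)$ plus a linear combination of these $G_\Pi$, with coefficients depending only on $q$. Combining (8), (17) and (18),
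$$k(k-1)\cdots(k-q+1)\,\mathcal L(g)\ge-C\Delta\,k^{q-1}m'.$$
Hence $\mathcal L(g)\ge-C\Delta m'/k$. □

## 5 Examples

We now prove the lower bounds. In both examples $P$ is a product of $m$ simplices, so a vertex assigns one label to each of $m$ blocks of variables.

Suppose we are given a law for the labels of every set of at most $k$ blocks, and that these laws are consistent under restriction. The expectations of monomials at the corresponding 0–1 points then form a feasible point of (2), because each constraint involves at most $k$ blocks.

**Example 1.** Assume $m\ge4qk$. Take the labels from a vector space over $\mathbb F_2$ with a basis $(u_e)$ indexed by the $q$-subsets $e$ of $\{1,\dots,m\}$. Call $e$ *satisfied* if the labels of its blocks add up to $u_e$.

Let $-f$ be the polynomial of degree $q$, affine in each block, that counts the satisfied sets. Its extreme values are attained at vertices. The labels of a vertex span a space of dimension at most $m$, so at most $m$ sets are satisfied. Thus $f_{\min}\ge-m$ and $0<\Delta\le m$.

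Divide $k'=q\lceil k/q\rceil\le2k$ slots into groups of size $q$. Given at most $k$ blocks, place them in distinct slots uniformly at random. If a set $e$ fills a group, choose its labels uniformly subject to $e$ being satisfied, independently for different groups. Choose all other labels independently and uniformly.

These laws are consistent, because any proper subset of a filled group has independent uniform labels. A given $e$ fills a group with probability $1/\binom{k'-1}{q-1}$. Therefore
$$-\mathcal L(f)\ge\frac{\binom mq}{\binom{k'-1}{q-1}}\ge\frac mq\Big(\frac m{2k}\Big)^{q-1},$$
and so

$$\varepsilon_q(m,k)\ge\frac1q\Big(\frac m{2k}\Big)^{q-1}-1\ge\frac1{2q}\Big(\frac m{2k}\Big)^{q-1}.\tag{19}$$

For corollary 3.3, take $m$ blocks on one side and $r$ on the other, with one such condition for each of the $mr$ pairs across the sides. At most $m+r$ conditions hold at a vertex. At degree $2$ we can satisfy every pair with probability one while keeping each single label uniform. The ratio is at least $mr/(m+r)$, which tends to $m$ as $r\to\infty$.

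**Example 2.** Let block $i$ consist of $x_i^+,x_i^-$ with $x_i^++x_i^-=1$, and put $z_i=x_i^+-x_i^-$. For an absolute constant $c>0$, we first find a degree $s\ge\max\{2,cm\}$, a quadratic form $f$ and a feasible $\mathcal L$ of degree $s$ such that

$$f_{\min}=f(\mathcal L(x))=0,\qquad\mathcal L(f)\le-\Delta/2.\tag{20}$$

For $m$ below any fixed bound, take $s=2$ and $f=z_1^2$. Put $\mathcal L(x_1^\pm)=\mathcal L(x_1^+x_1^-)=\frac12$ and $\mathcal L((x_1^\pm)^2)=0$, and evaluate all other variables at $\frac12$.

For large $m$, let $H$ be a symmetric $m\times m$ matrix with zero diagonal and independent uniform signs above it. For a unit vector $v$, Hoeffding's inequality gives $\Pr(|v^THv|>y)\le2e^{-y^2/4}$. Using a $\frac14$-net of size at most $9^j$, the probability that some principal $j\times j$ submatrix has norm above $2y$ is at most $2\binom mj9^je^{-y^2/4}$.

Consequently, for a small absolute $\gamma>0$ and all large $m$, we can fix $H$ with $\|H\|_2\le8\sqrt m$ whose principal submatrices of order $s=\lfloor\gamma m\rfloor\ge2$ have norm at most $\sqrt m/60$.

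For any set of at most $s$ blocks, take a centred Gaussian vector whose covariance is the corresponding submatrix of $I+60H/\sqrt m$, and let the $z_i$ be its signs. These laws are consistent; local Gaussian rounding of this kind is used in [CMM09]. They give $\mathcal L(z_i)=0$, $\mathcal L(z_i^2)=1$ and
$$\mathcal L(z_iz_j)=\frac2\pi\arcsin\Big(\frac{60}{\sqrt m}\Big)H_{ij}\qquad(i\ne j).$$
The form $f=8z^Tz-z^THz/\sqrt m$ takes values in $[0,16m]$ on $P$, while
$$\mathcal L(f)\le8m-\frac{120}\pi(m-1)\le-8m.$$
This proves (20).

If $k\le s$, then (20) gives error at least $\frac12$. If $k>s$, draw variable indices $(i_1,\dots,i_s)$ with probability $m^{-s}\mathcal L(x_{i_1}\cdots x_{i_s})$. This sequence is exchangeable, and the conditional mean of $m\,a_{i_t}$ given the other indices is $b$. Conversely, any sequence with these two properties defines a feasible point of (2), of degree equal to its length.

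Concatenate $r=\lceil k/s\rceil$ independent copies and shuffle them uniformly. Both properties persist, so we obtain a feasible $\mathcal L'$ of degree $rs\ge k$. Two given positions come from the same copy with probability $p=(s-1)/(rs-1)\ge s/(4k)$. Hence
$$\mathcal L'(f)=p\,\mathcal L(f)+(1-p)f(\mathcal L(x))\le-\frac{s\Delta}{8k}.$$
For an absolute constant $c'>0$ we conclude that

$$\varepsilon_q(m,k)\ge\varepsilon_2(m,k)\ge c'\min\{1,m/k\}.\tag{21}$$

*Proof of theorem 1.1.* The upper bounds are propositions 3.2 and 4.1. The lower bounds follow from (19) when $m\ge4qk$, and from (21) otherwise. □

## 6 Applications

### 6.1 Systems of Inequalities

Suppose that a nonempty polytope is cut out of a $d$-dimensional affine space by $N$ linear inequalities. Its RLT relaxation of degree $k$ linearizes all products of at most $k$ slacks, modulo the equations of the affine space.

**6.1 Corollary**
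*For an objective of degree at most $q\le k$, this relaxation has error at most $\varepsilon_q(N-d,k)\,\Delta$.*

*Proof.* By boundedness, the slack map is an affine bijection from the affine space onto a subspace of $\mathbb R^N$ given by $N-d$ independent affine equations. In the slack variables the relaxation is (2). □

Slack variables were observed in [Lib02, section 7.2] not to reduce the number of bilinear terms. The corollary shows that the resulting reduction constraints nevertheless control the error. For example, a simplex of any dimension cut by $r$ further inequalities has error at most $\varepsilon_q(r+1,k)\,\Delta$.

### 6.2 Exchangeable Sequences

**6.2 Corollary**
*Let $X_1,\dots,X_k$ be exchangeable with values in a finite set. Let $\psi$ map this set to $\mathbb R^{m-1}$, and suppose that $\mathbb E[\psi(X_1)\mid X_2,\dots,X_k]=0$. For $2\le q\le k$, the law of $(X_1,\dots,X_q)$ is within total variation distance $\varepsilon_q(m,k)$ of a mixture of i.i.d. laws, under each of which $\psi$ has mean zero.*

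*Proof.* Let $P$ be the polytope of probability vectors under which $\psi$ has mean zero. It is defined by $m$ equations, and any dependent rows are treated as in section 2. The joint probabilities of the sequence form a feasible point of (2).

Consider a test function of $q$ arguments with values in $[0,1]$. Its mean under an i.i.d. law is a polynomial on $P$ with $\Delta\le1$. So its mean under the given law is at least its minimum mean over $P$, less $\varepsilon_q(m,k)$. The minimax theorem gives a single mixture that works for all test functions. □

## 7 Conclusion

For polynomial programs of fixed degree over a polytope in standard form, reduction constraints and sign constraints give a relaxation whose relative error is controlled by the number of equations. The bound does not involve the number of variables, the number of nonlinear terms or the conditioning. We have determined the worst-case order for $k\le m$, and determined it within a factor $O(\log^2(2m))$ for $k\ge m$.

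### 7.1 Future Work

1. We do not know whether the logarithmic factor in theorem 1.1 is needed. It comes from the choice of $\delta$ and the determinant estimates in lemma 4.2.
2. We have not optimized the dependence on $q$.
3. Problem (2) uses every monomial multiplier and has $\binom{n+k}{k}$ variables. It would be useful to know which smaller families of multipliers retain these bounds for sparse objectives.
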